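\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\tP}{\widetilde{\mathbf{P}}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
{\large\bf OPTIMAL TWISTING OF THE ALIVE PARTICLE FILTER\\[2pt] WITHOUT MIXING}
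\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The alive particle filter estimates the likelihood of a hidden Markov model
under approximate Bayesian computation. Persing and Jasra \cite{PJ}, following
Whiteley and Lee \cite{WL}, identified an eigenfunction twist as the only change
of measure for which the relative variance grows subexponentially. Their theorem
requires the model and all competing algorithms to mix uniformly. We remove both
requirements. The variance growth rate of any stationary change of measure is at
least a relative entropy rate that vanishes only at the eigenfunction twist.
A full equivalence holds for all numbers of particles if and only if a tail
condition on the exact filter is met. We verify this condition for the linear
Gaussian and stable stochastic volatility models of \cite{PJ}. In a Gaussian
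stochastic volatility model it fails, and the eigenfunction twist has infinite
variance for every number of particles. Finally, with no stationarity or
stability assumption, we construct one twist whose relative second moment is at
most $v_n$ at every time $n$, for any prescribed sequence with $\sum_n1/v_n\le1$.
This condition on $(v_n)$ is sharp.
\end{quotation}

\section{Introduction}

A hidden Markov model (HMM) explains data by a Markov chain that is seen only
through noisy measurements. Often these measurements can be simulated although
their density cannot be computed. Approximate Bayesian computation (ABC) then
replaces the density by the probability that a simulated measurement falls near
the recorded one. The alive particle filter \cite{JLYZ} estimates the resulting
normalising constant without bias, by simulating at each time until $N$ hits have
occurred; see \cite{SGL} for a recent variant. The estimate is typically used in
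particle Markov chain Monte Carlo \cite{ADH}, so its fluctuations over long data
records matter.

Whiteley and Lee \cite{WL} proposed to reduce such fluctuations by changing the
law of the whole particle system. Persing and Jasra \cite[Theorem 6.1]{PJ} carried
their characterisation of the best change of measure over to the alive filter.
It says that three properties are equivalent: the relative variance has
exponential growth rate zero; the transitions are twisted by a certain
eigenfunction $h$; the relative variance is bounded in time. The data must be
stationary and ergodic. The transition kernel of the model must lie between two
multiples of a fixed probability measure, and so must that of each competing
algorithm. Neither of the two models simulated in \cite{PJ} has this mixing
property, and weakening the assumptions is posed there as a problem.

Later work has mostly concerned a fixed horizon. Under mild conditions, a twist
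designed for one horizon has zero variance at that horizon
\cite[Theorem 2]{AWHP}; related constructions and approximations appear in
\cite{BDL,GJL,HBDD,Ning}. These results do not characterise the sampling laws that
serve all horizons at once. Variance bounds on non-compact spaces are known for
untwisted filters \cite{WKJ}. For a single homogeneous chain, uniqueness of the
efficient twist is classical in rare event simulation \cite{BNS,Col}. For particle
systems, as far as we know, the characterisation has been available only under
uniform mixing.

This paper improves it in four ways.
\begin{enumerate}
\item We prove uniqueness with no mixing rate and no regularity of the competing
kernels, and we bound the growth rate of each competitor from below. We also show
that the relative estimate of every other stationary change of measure tends to
zero in probability.
\item We give a necessary and sufficient condition for the full equivalence. It
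holds in the setting of \cite{PJ}, and for both models simulated there, with
arbitrary stationary ergodic data subject to a moment condition.
\item We show that the original statement is false without mixing. Boundedness in
time has to be understood up to a stationary factor, and the eigenfunction twist
can even have infinite variance.
\item For an arbitrary model and an arbitrary data sequence, we construct a twist
with growth rate zero, show that it is asymptotically unique, and determine
exactly which variance bounds can be guaranteed.
\end{enumerate}
The main step is an ergodic theorem for the twisted particle system. Because the
weights are at most one, the system regenerates from a single distinguished line
of descent, and this takes the place of mixing.

Sections 2--4 fix the notation, the model and the algorithms. Section 5 states the
main theorems. Section 6 gives sufficient conditions for their assumptions, and
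Section 7 treats specific models. Section 8 is a discussion. The proofs are in the
appendix.

\section{Notation and definitions}

The data form a sequence $\omega=(y_t)_{t\in\mathbb Z}$ in a probability space
$(\Omega,\mathscr F,\PP)$, with expectation $\EE$ and shift $z$. If an object is
introduced as a function $\varphi^\omega$ of the data, then $\varphi_t$ means
$\varphi^{z^t\omega}$. All such objects are jointly measurable in their arguments.
A random variable $\Gamma:\Omega\to(0,\infty)$ is \emph{tempered} if
$n^{-1}\log\Gamma_n\to0$ almost surely.

For a measure $\alpha$, a kernel $Q$ and a function $\varphi$, the symbols
$\alpha(\varphi)$, $\alpha Q$ and $Q\varphi$ have their usual meanings. For
probability measures, $\|\alpha-\alpha'\|=\sup_A|\alpha(A)-\alpha'(A)|$, while
$\KL(\alpha\,|\,\alpha')$ and $\chi^2(\alpha\,|\,\alpha')$ are the relative entropy
and the chi-square divergence. For a function $V\ge1$ we put
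$\|\varphi\|_V=\sup|\varphi|/V$.

\section{Hidden Markov models}

Let the latent chain have transition kernel $f$, and let $g(du\mid k)$ be the law of
a measurement in state $k$. The ABC approximation works with pairs $x=(k,u)$, the
kernel $M(x,dx')=f(dk'\mid k)g(du'\mid k')$ and the weight
$W^\omega(x)=\II\{|u-y_0|<\epsilon\}$. The static parameter is suppressed.

More generally, let $E$ be a standard Borel space carrying an initial law
$\mu=\mu^\omega$, Markov kernels $M^\omega$ and weights $W^\omega:E\to\{0,1\}$. Put
\[
Q^\omega(x,dx')=M^\omega(x,dx')W^{z\omega}(x'),\qquad Q_{j,l}=Q_j\cdots Q_{l-1},
\]
with $Q_{j,j}$ the identity, and
\[
\gamma_0(dx)=\mu(dx)W_0(x),\qquad \gamma_n=\gamma_0Q_{0,n},\qquad
Z_n=\gamma_n(1),\qquad \pi_n=\gamma_n/Z_n .
\]
Thus $Z_n$ is the normalising constant and $\pi_n$ is the filter. Throughout we
assume $\mu(W_0)>0$ and $Q_t1>0$, so that the algorithm below terminates. This is
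the role of assumption (B3) in \cite{PJ}.

\section{Alive twisted sequential Monte Carlo}

\subsection{Alive particle filters}

Fix $N\ge2$ and put $m=N-1$. A point $x$ is \emph{live} at time $t$ if $W_t(x)=1$.
A \emph{generation} at time $t$ is a finite sequence $\bx=(x^1,\dots,x^j)$ with
exactly $m$ live entries. Write $\bW(\bx)=m/j$, and let $\sigma_\bx$ be the
empirical probability measure of the live entries.

Sample from a law $\alpha$ until $N$ live points have appeared, and delete the last
one. The result is a generation. On sequences of length $j$ its law is
\begin{equation}\label{eq:A}
\mathbf A_t(\alpha)(d\bx)=\alpha(W_t)\,
\II\Big\{\sum_iW_t(x^i)=m\Big\}\,\alpha^{\otimes j}(d\bx).
\end{equation}
The alive particle filter is the Markov chain $(\bx_t)_{t\ge0}$ with initial law
$\bmu=\mathbf A_0(\mu)$ and kernels
$\bM_t(\bx,\cdot)=\mathbf A_{t+1}(\sigma_\bx M_t)$. We write $\bP$ and $\bE$ for its
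law and expectation given $\omega$, and $\sigma_t=\sigma_{\bx_t}$. Its estimate of
$Z_n$ is $\widehat Z_n=\prod_{t=0}^n\bW(\bx_t)$.

For a live point $x$, define a second law $\mathbf C_t(\alpha,x)$ on generations.
Sample from $\alpha$ until $m$ live points have appeared, delete the last one, and
insert $x$ at a uniformly chosen position. Then
\begin{equation}\label{eq:key}
\mathbf A_t(\alpha)(d\bx)\,\bW(\bx)\,\sigma_\bx(dx)
=\alpha(dx)W_t(x)\,\mathbf C_t(\alpha,x)(d\bx).
\end{equation}
Indeed, on generations of length $j$ both sides equal
$\alpha(W_t)\alpha^{\otimes j}(d\bx)\,j^{-1}\sum_iW_t(x^i)\delta_{x^i}(dx)$.
Induction gives the unbiasedness property of \cite{JLYZ}:
\begin{equation}\label{eq:unb}
\bE[\widehat Z_n\sigma_n(\varphi)]=\gamma_n(\varphi),\qquad\varphi\ge0 .
\end{equation}
Let $\bP_n=(\widehat Z_n/Z_n)\bP$, a probability law for generations $0,\dots,n$,
with expectation $\bE_n$. By \eqref{eq:unb},
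$\bE_n[\sigma_n(\varphi)]=\pi_n(\varphi)$.

\subsection{Changes of measure}

A \emph{change of measure} is any law $\tP$ for the sequence of generations that
dominates $\bP$ on every finite horizon. Let $\widetilde\bmu$ be its initial law and
$\tM_t$ the conditional law of $\bx_{t+1}$ given the earlier generations. With
densities taken on generations $0,\dots,n$, put
\[
\tZ_n=\widehat Z_n\frac{d\bP}{d\tP}=Z_n\frac{d\bP_n}{d\tP},\qquad
\cV_n=\frac{\widetilde\bE[\tZ_n^2]}{Z_n^2}=\bE_n\Big[\frac{\tZ_n}{Z_n}\Big],\qquad
\Upsilon=\limsup_{n\to\infty}\frac1n\log\cV_n .
\]
The estimate $\tZ_n$ is unbiased under $\tP$, so $\cV_n\ge1$. In particular,
$\Upsilon=0$ means that the limit exists and is zero.

Given positive functions $\psi_t$ with $\gamma_t(\psi_t)<\infty$, the
\emph{$\psi$-twist} $\bP^\psi$ is defined, as in \cite{PJ,WL}, by
\begin{equation}\label{eq:twist}
\bmu^\psi(d\bx)=\bmu(d\bx)\frac{\bW(\bx)\sigma_\bx(\psi_0)}{\gamma_0(\psi_0)},\qquad
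\bM^\psi_t(\bx,d\bx')=\bM_t(\bx,d\bx')
\frac{\bW(\bx')\sigma_{\bx'}(\psi_{t+1})}{\sigma_\bx(Q_t\psi_{t+1})}.
\end{equation}
Where the last denominator is infinite, which almost surely does not happen, we
set $\bM^\psi_t=\bM_t$. By \eqref{eq:key}, only one particle in each generation is
drawn from a modified law. The estimate is
\begin{equation}\label{eq:Zpsi}
\tZ_n=\frac{\gamma_0(\psi_0)}{\sigma_n(\psi_n)}
\prod_{t=0}^{n-1}\frac{\sigma_t(Q_t\psi_{t+1})}{\sigma_t(\psi_t)} .
\end{equation}
Note that $\bW(\bx)\sigma_\bx(\psi_t)=j^{-1}\sum_i(W_t\psi_t)(x^i)$. The twisting
function of \cite{PJ} therefore corresponds to our $W_t\psi_t$.

\section{Optimal change in measure}

\subsection{Stationary data}

We use the following assumptions.
\begin{itemize}
\item[({\bf A1})] The measure $\PP$ is invariant and ergodic for $z$.
\item[({\bf A2})] There is a probability measure $\nu$ such that $\mu\ll\nu$ and
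$M^\omega(x,dx')=a(\omega,x,x')\nu(dx')$ with $a>0$.
\item[({\bf A3})] There are probability measures $\eta^\omega$, functions
$h^\omega:E\to(0,\infty)$ and numbers $\lambda^\omega>0$ such that, almost surely,
\begin{equation}\label{eq:eig}
\eta_0Q_0=\lambda_0\eta_1,\qquad Q_0h_1=\lambda_0h_0\quad\nu\text{-a.e.},\qquad
\eta_0(h_0)=1 .
\end{equation}
Moreover, $\pi_n(h_n)\to1$ almost surely and $\|\pi_n-\eta_n\|\to0$ in probability.
\item[({\bf A4})] For some tempered $\Gamma$, almost surely
$\sup_n\pi_n(1/h_n)/\Gamma_n<\infty$.
\end{itemize}
Assumption (A1) is (B1) of \cite{PJ}. The system \eqref{eq:eig} is needed even to
speak of the eigenfunction twist. The two limits in (A3) ask that the initial law
be forgotten, at no particular rate, and they are automatic if $\pi_0=\eta_0$. None
of the four assumptions involves the particle system.

\begin{definition}\label{def:class}
A change of measure is \emph{stationary}, and belongs to the class $\mathbb M_N$, if
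it is Markov with $\tM_t=\tM^{z^t\omega}$ for some kernels
$\tM^\omega(\bx,\cdot)\gg\bM_0(\bx,\cdot)$, and its initial law is equivalent to
$\bmu$ and satisfies $\widetilde\bmu\ge c(\omega)\bmu^h$ for some $c(\omega)>0$.
\end{definition}

No bounds are placed on the kernels. The condition on the initial law is met by
$\bmu^h$, and by $\bmu$ itself whenever $h_0$ is bounded.

Put $\bnu^\omega=\mathbf A_0(\nu)$. Proposition \ref{prop:erg} below constructs
equilibrium laws $\Pi^\omega$ for the $h$-twisted system, and they are equivalent to
$\bnu^\omega$. For a member of $\mathbb M_N$ define
\[
\cK=\EE\int\Pi_0(d\bx)\,\KL\big(\bM^h_0(\bx,\cdot)\,\big|\,\tM_0(\bx,\cdot)\big)
\in[0,\infty].
\]
In the next theorem, ``in probability'' refers to the joint law of the data and the
algorithm.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). For $N\ge2$ and a member of $\mathbb M_N$, consider the
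following statements.
\begin{enumerate}
\item $\Upsilon=0$ almost surely.
\item Almost surely, $\tM_0(\bx,\cdot)=\bM^h_0(\bx,\cdot)$ for $\bnu_0$-almost all $\bx$.
\item For some tempered $\Gamma$, almost surely $\sup_n\cV_n/\Gamma_n<\infty$.
\item The sequence $\log(\tZ_n/Z_n)$ is bounded in probability.
\end{enumerate}
\begin{itemize}
\item[(a)] We have $\Upsilon\ge\cK$ almost surely, and
$3\Rightarrow1\Rightarrow2\Leftrightarrow4$. If statement 2 fails, then $\cK>0$ and
$\tZ_n/Z_n\to0$ in probability.
\item[(b)] The four statements are equivalent for every $N\ge2$ and every member of
$\mathbb M_N$ if and only if (A4) holds. In that case the variable $\Gamma$ of (A4)
can be used in statement 3.
\item[(c)] Whether or not (A4) holds, for each $\delta>0$ some member of
$\mathbb M_N$ has $\Upsilon\le\delta$ almost surely.
\end{itemize}
\end{theorem}

Under the assumptions of \cite{PJ}, (A1)--(A4) hold with $\Gamma=1$ and bounded $h$
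(Proposition \ref{prop:drift}). Theorem \ref{thm:main} therefore contains
\cite[Theorem 6.1]{PJ}. Here we read the kernels of that paper as joint laws of the
sample size and the particles, as in its Sections 4 and 5. Its appendix uses
constants that depend on the sample size, which is unbounded, and we do not rely
on those estimates.

\subsection{Arbitrary data}

We now drop all of (A1)--(A4) and fix any sequence $\omega$. An eigenfunction need
not exist, so we replace it by a mixture over horizons. For numbers $c_n>0$ with
$\sum_{n\ge0}c_n\le1$, put
\begin{equation}\label{eq:psi}
\psi_t=\sum_{n\ge t}c_n\frac{Q_{t,n}1}{Z_n}.
\end{equation}
This is in the spirit of mixture importance sampling \cite{Hes} and of the use of
subsolutions in rare event simulation \cite{DW}.

\begin{theorem}\label{thm:free}
Let $N\ge2$.
\begin{itemize}
\item[(a)] The $\psi$-twist satisfies $\tZ_n\le Z_n/c_n$ almost surely, and hence
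$\cV_n\le1/c_n$, for all $n$.
\item[(b)] Every change of measure, Markov or not, satisfies
\[
\sum_{t=-1}^{n-1}\bE_n\|\tM_t-\bM^\psi_t\|^2-\log\frac1{c_n}
\ \le\ \log\cV_n\ \le\ \sum_{t=-1}^{n-1}\log(1+\Delta_t)+2\log\frac1{c_n}.
\]
Here $t=-1$ refers to the initial laws, and $\Delta_t$ is the $\bP$-essential
supremum of $\chi^2(\bM^\psi_t\,|\,\tM_t)$.
\item[(c)] Let $v_n\in(0,\infty)$. Every model admits a change of measure with
$\cV_n\le v_n$ for all $n\ge0$ if and only if $\sum_n1/v_n\le1$.
\end{itemize}
\end{theorem}

Take $c_n=1/\{(n+1)(n+2)\}$. Then (a) gives $\Upsilon=0$ for every model and every
data sequence. By (b), any other change of measure with $\Upsilon=0$ satisfies
$n^{-1}\sum_{t<n}\bE_n\|\tM_t-\bM_t^\psi\|^2\to0$. Exact equality of the kernels
cannot be expected here, because the upper bound in (b) allows bounded changes at
a set of times of density zero. Part (c) is an analogue of Kraft's inequality.

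\section{Verification of the assumptions}

For correctly specified data, (A3) needs no drift or moment condition. In ABC this
case arises through the noisy ABC method of \cite{DSJP}.

\begin{prop}\label{prop:well}
Suppose that the latent chain is started from an invariant probability measure
and has a strictly positive transition density with respect to it. Let the data be
the measurements of the stationary model plus independent noise, uniform on the
ball of radius $\epsilon$. Then (A1)--(A3) hold, whatever the simulator $g$.
\end{prop}

For general data we use functions $V:E\to[1,\infty)$ and $U:E\to[0,\infty)$, with
level sets $C_r=\{U\le r\}$, and random variables $s>0$ and $\xi\ge0$ with
$\EE\xi<\infty$.
\begin{itemize}
\item[({\bf D1})] For each $r$, the function $V$ is bounded on $C_r$, and
$d_r\le a\le1/d_r$ on $\Omega\times C_r\times C_r$ for some $d_r\in(0,1)$. Also
$\gamma_0(V)<\infty$ almost surely.
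\item[({\bf D2})] For some $r_0$, almost surely $Q_0V\le s_0e^{\xi_0-U}V$ and
$\nu(W_1\II_{C_{r_0}})\ge s_0e^{-\xi_0}$.
\item[({\bf D3})] Almost surely, $Q_0(1/V)\ge s_0e^{U-\xi_0}/V$.
\end{itemize}

\begin{prop}\label{prop:drift}
Assume (A1), (A2), (D1) and (D2). Then (A3) holds, and almost surely
$\|h_0\|_V<\infty$ and $\|\pi_n-\eta_n\|\to0$. If (D3) also holds, so does (A4).

In particular, suppose that (A1) holds, that
$\epsilon_-\nu\le M^\omega(x,\cdot)\le\epsilon_+\nu$ for positive constants
$\epsilon_\pm$, and that $\mu=M^{z^{-1}\omega}(x_0,\cdot)$, as in \cite{PJ}. Then
(A2)--(A4) hold with $\Gamma=1$ and $\sup h_0/\inf h_0\le\epsilon_+/\epsilon_-$.
\end{prop}

The first assertion is a tool for which we claim no novelty. It follows from the
local Doeblin technique of \cite{DFMP,KV}, and we give the proof because we need
its estimates. Pairing an upper with a lower drift inequality resembles the
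approach of \cite{BCGM} to homogeneous semigroups.

\section{Linear Gaussian and stochastic volatility models}

Let $G^\omega(k)=\int W^\omega(k,u)g(du\mid k)$ be the acceptance probability. The
radius may be a function $\epsilon(y_0)$ with $\EE|\log\epsilon(y_0)|<\infty$. This
allows both the fixed and the relative radii used in \cite{PJ}.

\begin{prop}\label{prop:ex}
Assume (A1). Let $K_{t+1}=\mathsf m(K_t)+\zeta_{t+1}$ in $\mathbb R^d$, where the
$\zeta_t$ are i.i.d.\ centred Gaussian vectors and $|\mathsf m(k)|\le F|k|+c$ with
$0<F<1$. Let the initial latent law be Gaussian, and let both Gaussian laws be
non-degenerate.
\begin{itemize}
\item[(a)] If $\EE\log\int_{|k|\le1}G_0(k)\,dk>-\infty$, then (A2) and (A3) hold.
\item[(b)] If $G_0(k)\ge e^{-\xi-c'|k|}$ with $\xi$ integrable and $c'\ge0$, then
(A2)--(A4) hold. This covers $d=1$ and $u=e^{k/2}S$, where $S$ is stable with index
less than $2$ and skewness in $(-1,1)$, provided $\EE\log(1+|y_0|)<\infty$.
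\item[(c)] Let $d=1$, $\mathsf m(k)=Fk$ and $g(\cdot\mid k)=\mathcal N(k,\tau^2)$ with
any $\tau>0$. If $\EE[y_0^2+\epsilon(y_0)^2]<\infty$ and the initial variance is at
most four times that of $\zeta_t$, then (A2)--(A4) hold.
\end{itemize}
\end{prop}

Thus the four statements of Theorem \ref{thm:main} are equivalent for both models
of \cite{PJ}, whenever the autoregression is stable. The next result shows that
neither the factor $\Gamma$ nor assumption (A4) can be omitted.

\begin{theorem}\label{thm:sharp}
Let $d=1$ and $\mathsf m(k)=Fk$ with $0<F<1$. Let the radius be constant, let the
data come from the stationary version of the model, and let $N\ge2$ be arbitrary.
\begin{itemize}
\item[(a)] In the model of Proposition \ref{prop:ex}(c), the $h$-twist has
$\Upsilon=0$ but $\sup_n\cV_n=\infty$, almost surely.
\item[(b)] Let $u=e^{k/2}S$ with $S$ standard Gaussian, and suppose $F^2+F^4>1$.
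Then (A1)--(A3) hold. Almost surely, the $h$-twist has $\cV_n=\infty$ on a set of
times of positive lower density. Every member of $\mathbb M_N$ has $\Upsilon>0$
almost surely.
\end{itemize}
\end{theorem}

The condition in (b) holds for all $F\in[0.79,1)$. The untwisted estimate is at
most one, so its variance is always finite. By Theorem \ref{thm:main}(c), the
infimum of $\Upsilon$ over $\mathbb M_N$ in this model is zero, and it is not
attained.

\section{Discussion}

Uniqueness of the optimal stationary change of measure does not depend on uniform
mixing. Its existence does depend on the model, through the lower tail of $h$
under the filter. When that tail is too heavy, the $h$-twist still keeps the
logarithmic error bounded in probability, and the non-stationary twist
\eqref{eq:psi} still has polynomially bounded relative variance.

As in \cite{PJ,WL}, these results describe ideal algorithms: $h$ and $\psi$ must be
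approximated in practice. The bound $\Upsilon\ge\cK$ gives a minimum price for any
stationary approximation. We have not addressed the cost of computing one, nor
whether $n^{-1}\log\cV_n$ converges for every member of $\mathbb M_N$.

\appendix
\section*{Appendix}

\section{Proof of the main result from Section 5}

Assume (A1)--(A3). We first show that the $h$-twisted system has an ergodic
equilibrium. We describe the system through a distinguished line of descent, a
device familiar from branching processes \cite{LPP} and conditional particle
filters \cite{ADH}.

\begin{prop}\label{prop:erg}
There are probability measures $\Pi^\omega$, equivalent to $\bnu^\omega$, such that
$\Pi_0\bM^h_0=\Pi_1$ almost surely. The Markov chain $(z^t\omega,\bx_t)_{t\ge0}$ with
initial law $\PP(d\omega)\Pi^\omega(d\bx)$ and kernels $\bM^h_t$ is stationary and
ergodic.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:erg}]
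By \eqref{eq:eig}, $\eta_t\ll\nu$ and $\eta_t$ is carried by the live points. Define
\[
Q^h_t(x,dx')=\frac{Q_t(x,dx')h_{t+1}(x')}{\lambda_th_t(x)},\qquad
\Lambda_t(\bx,dx)=\frac{\sigma_\bx(dx)h_t(x)}{\sigma_\bx(h_t)} .
\]
Every particle below has a law dominated by $\nu$, so the exceptional set in
\eqref{eq:eig} is never visited. Apply \eqref{eq:key} at time $t+1$ with
$\alpha=\sigma_\bx M_t$, and multiply by
$h_{t+1}(x')/\{\lambda_t\sigma_\bx(h_t)\}$. This gives
\begin{equation}\label{eq:inter}
\bM^h_t(\bx,d\bx')\,\Lambda_{t+1}(\bx',dx')
=(\Lambda_tQ^h_t)(\bx,dx')\,\mathbf C_{t+1}(\sigma_\bx M_t,x')(d\bx').
\end{equation}

Given $\omega$, let $(x^*_t)_{t\in\mathbb Z}$ be the Markov chain with kernels $Q^h_t$
and marginals $h_t\eta_t$. These are consistent by \eqref{eq:eig}, and
$(z^t\omega,x^*_t)$ is stationary. For $l\ge2$, start at time $-l$ from the
generation made of $m$ copies of $x^*_{-l}$, and draw successively
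\[
\bx_{t+1}\sim\mathbf C_{t+1}(\sigma_{\bx_t}M_t,\,x^*_{t+1}).
\]
At time $-l$, the conditional law of $x^*_t$ given $\bx_t$ is
$\Lambda_t(\bx_t,\cdot)$. By \eqref{eq:inter} and induction this remains true at all
later times, and the marginal law of $\bx_t$ evolves by $\bM^h_t$. Hence the law
$\Pi^{\omega,l}$ of $\bx_0$ satisfies
\begin{equation}\label{eq:Pil}
\Pi^{\omega,l}\bM^h_0=\Pi^{z\omega,l+1}.
\end{equation}

Run two such systems, from times $-l$ and $-l'<-l$, along the same path $(x^*_t)$,
and condition on that path. In either system, the $m-1$ live particles at time
$t+1$ other than the inserted one are conditionally independent with law
\[
\frac{\sigma_{\bx_t}Q_t}{\sigma_{\bx_t}Q_t1}\ \ge\ \frac1m\,Q_t(x^*_t,\cdot).
\]
The inequality holds because $Q_t1\le1$ and $x^*_t$ is a live entry of $\bx_t$. Its
right side is the same for both systems. We can therefore couple them so that,
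whatever the past, their measures $\sigma_{\bx_{t+1}}$ agree with probability at
least
\[
\beta_t=\{Q_t1(x^*_t)/m\}^{m-1}>0 .
\]
After such an agreement all later generations can be taken equal. It follows that
$\|\Pi^{\omega,l}-\Pi^{\omega,l'}\|$ is at most the expectation, given $\omega$, of
$\prod_{t=-l}^{-2}(1-\beta_t)$. The sequence $(\beta_t)$ is stationary and positive,
so $\sum_{t<0}\beta_t=\infty$ almost surely by Poincar\'e recurrence. Thus
$\Pi^{\omega,l}$ converges in total variation to some $\Pi^\omega$, for almost all
$\omega$. By \eqref{eq:Pil}, $\Pi_0\bM^h_0=\Pi_1$.

By (A2), \eqref{eq:A} and \eqref{eq:twist}, every $\bM^h_0(\bx,\cdot)$ is equivalent
to $\bnu_1$. Hence so is $\Pi_1$.

For ergodicity it suffices to show that every invariant set $D$ of the stationary
chain is trivial. Invariance means that its sections satisfy
$\bM^h_0(\bx,D^{z\omega})=\II_{D^\omega}(\bx)$ almost everywhere. The measures
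$\bM^h_0(\bx,\cdot)$ are mutually equivalent, so the left side cannot take both
values $0$ and $1$ for the same $\omega$. Thus $\Pi^\omega(D^\omega)\in\{0,1\}$. This
function of $\omega$ is $z$-invariant, and so it is constant by (A1).
\end{proof}

Since $\gamma_n(h_n)=\gamma_0(h_0)\lambda_0\cdots\lambda_{n-1}$, assumption (A3)
implies $\gamma_0(h_0)<\infty$. Formula \eqref{eq:Zpsi} then gives
\begin{equation}\label{eq:hid}
\frac{d\bP_n}{d\bP^h}=\frac{\pi_n(h_n)}{\sigma_n(h_n)} .
\end{equation}
Fix a member of $\mathbb M_N$, and let $L_n=d\bP^h/d\tP$ on generations $0,\dots,n$.
The next lemma transfers the ergodic theorem to $\bP^h$ and then to $\bP_n$.

\begin{lemma}\label{lem:lln}
Under the joint law $\PP(d\omega)\bP^h$, the sequence $\log\sigma_n(h_n)$ is bounded
in probability and $n^{-1}\log L_n\to\cK$ almost surely. Moreover, for each
$\kappa<\cK$, we have $\bP_n(L_n>e^{\kappa n})\to1$ in $\PP$-probability.
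\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
We have $\log L_n=\log L_0+\sum_{t<n}\ell_t$, where $\ell_t$ is the logarithm of
$d\bM^h_t(\bx_t,\cdot)/d\tM_t(\bx_t,\cdot)$ at $\bx_{t+1}$. Consider the stationary
law of Proposition \ref{prop:erg}. Under it $e^{-\ell_0}$ has mean at most one, so
the negative part of $\ell_0$ is integrable. The mean of $\ell_0$ is $\cK$.
Birkhoff's theorem gives $n^{-1}\sum_{t<n}\ell_t\to\cK$ almost surely, also when
$\cK=\infty$. Under the same law, $\log\sigma_n(h_n)$ is finite and its distribution
does not depend on $n$.

Now $\bmu^h\ll\bnu_0\ll\Pi_0$, so $\PP(d\omega)\bP^h$ is absolutely continuous with
respect to the stationary law on the whole path space. Almost sure convergence and
boundedness in probability both pass to an absolutely continuous law. This proves
the first assertion.

Let $D_n=\{L_n>e^{\kappa n}\}$ and $\delta>0$. If $\sigma_n(h_n)<\delta$, then
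$h_n<m\delta$ at every live particle. So \eqref{eq:unb} gives
$\bP_n(\sigma_n(h_n)<\delta)\le\pi_n(h_n<m\delta)$. With \eqref{eq:hid} we obtain
\[
\bP_n(D_n^c)\le\delta^{-1}\pi_n(h_n)\,\bP^h(D_n^c)+\|\pi_n-\eta_n\|
+\eta_n(h_n<m\delta).
\]
The first two terms tend to zero in $\PP$-probability. The third has expectation
$\EE\,\eta_0(h_0<m\delta)$, which tends to zero with $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Clearly $3\Rightarrow1$. Since $\Pi_0$ is equivalent to $\bnu_0$, statement 2
holds exactly when $\cK=0$.

Suppose $\cK>0$, take $0<\kappa<\cK$, and let $D_n$ be as above. Markov's inequality
gives $\tP(D_n)\le e^{-\kappa n}$. By the Cauchy--Schwarz inequality,
\[
\cV_n\ge e^{\kappa n}\,\bP_n(D_n)^2 .
\]
By Lemma \ref{lem:lln}, $\bP_n(D_n)\to1$ almost surely along a subsequence. Hence
$\Upsilon\ge\kappa$, and so $\Upsilon\ge\cK$ almost surely. Also, for $\delta>0$,
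\[
\tP(\tZ_n/Z_n>\delta)\le\tP(D_n)+\delta^{-1}\bP_n(D_n^c).
\]
Taking $\EE$ shows that $\tZ_n/Z_n\to0$ in probability. Thus statements 1 and 4 both
fail when 2 fails.

Suppose now that 2 holds. By induction each $\bx_t$ has a law dominated by
$\bnu_t$. Therefore $\tP$ and $\bP^h$ differ only in their initial laws, and they are
equivalent on the whole path space. By \eqref{eq:hid},
\begin{equation}\label{eq:two}
\frac{\tZ_n}{Z_n}=L_0\,\frac{\pi_n(h_n)}{\sigma_n(h_n)},\qquad 0<L_0\le1/c(\omega).
\end{equation}
Statement 4 follows from (A3) and Lemma \ref{lem:lln}.

(b) Under statement 2, we combine \eqref{eq:two} with Jensen's inequality
$1/\sigma_n(h_n)\le\sigma_n(1/h_n)$ and \eqref{eq:unb}. This gives
\[
\cV_n\le c(\omega)^{-1}\pi_n(h_n)\,\pi_n(1/h_n).
\]
So (A4) yields $2\Rightarrow3$ with the same $\Gamma$. Conversely, for $N=2$ the
$h$-twist has $\cV_n=\pi_n(h_n)\pi_n(1/h_n)$ exactly. As $\inf_n\pi_n(h_n)>0$,
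statement 3 for this change of measure implies (A4).

(c) By (A3), $Z_n/(\lambda_0\cdots\lambda_{n-1})\to\gamma_0(h_0)\in(0,\infty)$.
Choose $c_n$ proportional to $e^{-\delta n}Z_n/(\lambda_0\cdots\lambda_{n-1})$, with
sum one. The function $\psi_t$ in \eqref{eq:psi} is then a scalar multiple of
\[
\sum_{n\ge0}e^{-\delta n}\frac{Q_{0,n}1}{\lambda_0\cdots\lambda_{n-1}}
\]
evaluated at $z^t\omega$. Scalars cancel in \eqref{eq:twist}, so the kernels
$\bM^\psi_t$ have the form required in Definition \ref{def:class}. Use the initial
law $(\bmu^\psi+\bmu^h)/2$, which at most doubles $\cV_n$. Theorem
\ref{thm:free}(a), proved independently below, gives $\cV_n\le2/c_n$. Hence
$\Upsilon\le\delta$.
\end{proof}

\section{Proof of the result for arbitrary data}

\begin{proof}[Proof of Theorem \ref{thm:free}]
(a) We have $\gamma_t(\psi_t)=\sum_{n\ge t}c_n\le1$, so the twist is well defined.
Also $\psi_t=c_t/Z_t+Q_t\psi_{t+1}$. Each factor of the product in \eqref{eq:Zpsi} is
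therefore at most one, and $\sigma_n(\psi_n)\ge c_n/Z_n$. Thus
\begin{equation}\label{eq:dom}
d\bP_n/d\bP^\psi\le1/c_n .
\end{equation}

(b) Jensen's inequality gives $\KL(\bP_n\,|\,\tP)\le\log\cV_n$, and \eqref{eq:dom}
gives $\KL(\bP_n\,|\,\bP^\psi)\le\log(1/c_n)$. Let $\mathbf R_t$ be the conditional
law of $\bx_{t+1}$ given the past under $\bP_n$. By the triangle and Pinsker
inequalities,
\[
\|\tM_t-\bM^\psi_t\|^2\le\KL(\mathbf R_t\,|\,\tM_t)+\KL(\mathbf R_t\,|\,\bM^\psi_t).
\]
Take $\bE_n$, sum over $t$, and use the chain rule for relative entropy. This proves
the lower bound. For the upper bound, \eqref{eq:dom} and successive conditioning
give
\[
\cV_n\le c_n^{-2}\,\widetilde\bE\big[(d\bP^\psi/d\tP)^2\big]
\le c_n^{-2}\prod_{t=-1}^{n-1}(1+\Delta_t).
\]

(c) Sufficiency is (a) with $c_n=1/v_n$. For necessity, fix $\delta\in(0,1)$. Let the
latent state be constant in time, equal to $k\in\{0,1,\dots\}$ with probability
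$(1-\delta)\delta^k$. At time $t$, let a particle be live with probability $1$ if
$k\ge t$, and with probability $\delta^2$ otherwise. Then $\gamma_n$ gives state $k$
the mass $(1-\delta)\delta^{n+|n-k|}$, so
\[
\pi_n(k=n)\ge\frac{1-\delta}{1+\delta}.
\]
Generation $0$ consists of $m$ independent draws from $\mu$. Let $B_n$ be the event
that the largest latent state among them is $n$. These events are disjoint. By
\eqref{eq:key} and exchangeability,
\[
\bP_n(B_n)=\frac{\bE[\II_{B_n}\,Q_{0,n}1(x_0^1)]}{Z_n}
\ge\pi_n(k=n)\,(1-\delta)^{m-1}\ge\frac{(1-\delta)^m}{1+\delta}.
\]
Here we kept only the case where the first draw is $n$ and the others are $0$. Any
change of measure satisfies $\bP_n(B_n)^2\le\cV_n\tP(B_n)$. Summing over $n$ gives
\[
\sum_n\frac1{\cV_n}\le\frac{(1+\delta)^2}{(1-\delta)^{2m}} .
\]
If $\cV_n\le v_n$ can be achieved for each $\delta$, letting $\delta\to0$ shows that
$\sum_n1/v_n\le1$.
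\end{proof}

\section{Proofs of the results from Section 6}

\begin{proof}[Proof of Proposition \ref{prop:well}]
Let $(X_t)$ be the stationary chain of pairs $(k,u)$, and let $\nu=\mu$ be its
marginal law. Then (A2) holds. All transition laws of the stationary chain
$(X_t,y_t)$ are mutually equivalent, so that chain is ergodic and (A1) holds.

Given $X_t$, the observation $y_t$ has density proportional to $W_t(X_t)$. In
particular $\nu(W_t)>0$ almost surely. Let $\eta^\omega$ be the law of $X_0$ given
$(y_t)_{t\le0}$. Bayes' formula gives $\eta_0Q_0=\lambda_0\eta_1$ with
$\lambda_0=\eta_0Q_01$, and hence $\eta_0\ll\nu$. The filter $\pi_n$ evaluated at
$z^{-n}\omega$ is the law of $X_0$ given $y_{-n},\dots,y_0$. Its $\nu$-density is the
conditional expectation of that of $\eta_0$. Martingale convergence in
$L^1(\PP\otimes\nu)$ and stationarity give $\EE\|\pi_n-\eta_n\|\to0$.

Let $\PP^-$ and $\PP^+$ be the laws of $(y_t)_{t\le0}$ and $(y_t)_{t\ge1}$. Let
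$\PP^+_x$ be the law of the latter given $X_0=x$. Conditioning on $X_1$ and using
$a>0$ shows that $\PP^+_x$ is equivalent to $\PP^+$. Choose a jointly measurable,
finite and positive density $H^\omega(x)=d\PP^+_x/d\PP^+$. The law of the future
given the past is a mixture of the $\PP^+_x$, so $\PP\ll\PP^-\otimes\PP^+$.

For a finite measure $\alpha$, the ratio $\alpha Q_{0,n}1/\nu Q_{0,n}1$ is the density
of $\int\alpha(dx)\PP^+_x$ with respect to $\PP^+$ on the $\sigma$-field of
$y_1,\dots,y_n$. It converges $\PP^+$-almost surely to $\alpha(H)<\infty$. By
Fubini's theorem this holds $\PP$-almost surely even if $\alpha$ depends on
$(y_t)_{t\le0}$. Put $h=H/\eta(H)$. Since
$\eta_0Q_{0,n}1=\lambda_0\cdots\lambda_{n-1}$, every such $\alpha$ satisfies
\[
\frac{\alpha Q_{0,n}1}{\lambda_0\cdots\lambda_{n-1}}\to\alpha(h_0)
\quad\text{almost surely.}
\]
Apply this to $\delta_x$ at time $0$, and to $Q_0(x,\cdot)$ at time $1$. We get
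$Q_0h_1(x)=\lambda_0h_0(x)$ almost surely for each $x$, and Fubini's theorem gives
\eqref{eq:eig}. The choice $\alpha=\gamma_0$ gives $\pi_n(h_n)\to1$.
\end{proof}

The following standard fact is used several times.

\begin{lemma}\label{lem:temp}
Assume (A1), and let $\Gamma$ be positive and finite. If the positive or the
negative part of $\log(\Gamma_1/\Gamma_0)$ is integrable, then $\Gamma$ is tempered.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:temp}]
By Birkhoff's theorem, $n^{-1}\log(\Gamma_n/\Gamma_0)$ converges almost surely in
$[-\infty,\infty]$. By stationarity it tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:drift}]
In this proof we replace $Q_t$ by $Q_t/s_t$, which does not affect $\pi_n$, $\eta$ or
$h$. Put $C=C_{r_0}$ and $b=\sup_CV$. Let $\varpi_t$ be $\nu$ conditioned on
$C\cap\{W_t=1\}$. After adding a constant to $\xi$, conditions (D1) and (D2) give
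$Q_t(x,\cdot)\ge e^{-\xi_t}\varpi_{t+1}$ for $x\in C$. With
$\Xi_{j,l}=\xi_j+\dots+\xi_{l-1}$, it follows that
\begin{equation}\label{eq:basic}
\alpha Q_{j,l}(C)\ge e^{-\Xi_{j,l}}\alpha(C),\qquad Q_{j,l}V\le e^{\Xi_{j,l}}V .
\end{equation}
Fix $r>\max(r_0,16\,\EE\xi)$, and put $\rho=(1-d_r^4)^{1/2}$.

\emph{Step 1: a comparison inequality.} We follow \cite{DFMP}. Let $l=j+n$, and
write $[\alpha,\varphi]=\alpha Q_{j,l}\varphi$. For non-negative measures and
functions we claim that
\begin{equation}\label{eq:cross}
\begin{split}
[\alpha,\varphi][\alpha',\varphi']-[\alpha,\varphi'][\alpha',\varphi]
&\le\rho^n[\alpha,\varphi][\alpha',\varphi']\\
&\quad+\alpha(V)\alpha'(V)\|\varphi\|_V\|\varphi'\|_V\,e^{2\Xi_{j,l}-r(n/4-1)},
\end{split}
\end{equation}
whenever the last term is finite. Let $\bar\nu_{t+1}$ be the restriction of
$W_{t+1}\nu/s_t$ to $C_r$. Split
\[
Q_t\otimes Q_t=d_r^2\,\II_{C_r\times C_r}\,\bar\nu_{t+1}\otimes\bar\nu_{t+1}+R_t .
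\]
Then $0\le R_t\le Q_t\otimes Q_t$. On transitions from $C_r^2$ to $C_r^2$ we have
$R_t\le\rho^2\,Q_t\otimes Q_t$. Expand the product of the kernels $Q_t\otimes Q_t$
according to the first use of the rank-one part. Each term containing that part is
symmetric in $\varphi$ and $\varphi'$. Hence the left side of \eqref{eq:cross} is at
most $(\alpha\otimes\alpha')R_j\cdots R_{l-1}(\varphi\otimes\varphi')$.

Pairs of paths with at least $n/2$ transitions from $C_r^2$ to $C_r^2$ contribute at
most the first term on the right. Any other pair lies outside $C_r^2$ at no fewer
than $n/4-1$ of the times $j,\dots,l-1$. For such a pair,
$\sum_{t=j}^{l-1}\{U(x_t)+U(x'_t)\}\ge r(n/4-1)$. Iterating
$e^UQ_tV\le e^{\xi_t}V$ bounds their contribution by the second term.

\emph{Step 2: assumption (A3).} Put $h^{(n)}=Q_{0,n}1/\varpi_0Q_{0,n}1$. Apply
\eqref{eq:cross} on the times $0,\dots,n$ with $\alpha=\delta_x$, $\alpha'=\varpi_0$
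and $\{\varphi,\varphi'\}=\{1,Q_n1\}$, in both orders. By \eqref{eq:basic},
\[
|h^{(n+1)}-h^{(n)}|\le\rho^n\max(h^{(n)},h^{(n+1)})+bV e^{4\Xi_{0,n+1}-r(n/4-1)} .
\]
The exponentials are almost surely summable, by Birkhoff's theorem and the choice
of $r$. Hence $h^{(n)}$ is bounded, and then Cauchy, in $\|\cdot\|_V$. Its limit
$\bar h_0$ satisfies
\[
\varpi_0(\bar h_0)=1,\qquad Q_0\bar h_1=\bar\lambda_0\bar h_0,\qquad
\bar\lambda_0=\varpi_0Q_0\bar h_1\ge e^{-\xi_0}.
\]
As $a>0$, it follows that $\bar h_0>0$ everywhere.

Next put $\eta^{(n)}=\varpi_{-n}Q_{-n,0}/\varpi_{-n}Q_{-n,0}1$. Apply \eqref{eq:cross}
on the times $-n,\dots,0$ with $\varphi'=1$ and
$\{\alpha,\alpha'\}=\{\varpi_{-n},\varpi_{-n-1}Q_{-n-1}\}$. For $0\le\varphi\le V$,
\[
|\eta^{(n+1)}(\varphi)-\eta^{(n)}(\varphi)|
\le\rho^n\max\{\eta^{(n)}(\varphi),\eta^{(n+1)}(\varphi)\}
+b^2e^{4\Xi_{-n-1,0}-r(n/4-1)} .
\]
So $\eta^{(n)}$ converges, uniformly over such $\varphi$, to a probability measure
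$\eta_0$ with $\eta_0(V)<\infty$. It satisfies $\eta_0Q_0=\lambda_0\eta_1$ with
$\lambda_0=\eta_0Q_01$. Put $h=\bar h/\eta(\bar h)$. Then $Q_0h_1$ is a multiple of
$h_0$, and integrating against $\eta_0$ identifies the multiple as $\lambda_0$.
Furthermore,
\[
\frac{Z_n}{\lambda_0\cdots\lambda_{n-1}}=\frac{\gamma_0(h^{(n)})}{\eta_0(h^{(n)})}
\to\gamma_0(h_0),
\]
which says that $\pi_n(h_n)\to1$.

Finally, $\gamma_1$ and $\eta_1$ both charge $C$. Applying \eqref{eq:cross} to them on
the times $1,\dots,n$ gives, almost surely and uniformly in $0\le\varphi\le V$,
\[
|\pi_n(\varphi)-\eta_n(\varphi)|\le\rho^{n-1}\max\{\pi_n(\varphi),\eta_n(\varphi)\}+o(1).
\]
Therefore $\|\pi_n-\eta_n\|\to0$, and
\begin{equation}\label{eq:piV}
\sup_n\pi_n(V)/\eta_n(V)<\infty .
\end{equation}

\emph{Step 3: assumption (A4).} By \eqref{eq:basic} and Step 2,
\[
\frac{\eta_1(V)}{\eta_1(C)}\le e^{2\xi_0}\frac{\eta_0(V)}{\eta_0(C)},\qquad
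\|\bar h_0\|_V\le e^{2\xi_0}\|\bar h_1\|_V .
\]
Since $1\le\eta(V)\le\eta(V)/\eta(C)$, Lemma \ref{lem:temp} shows that $\eta(V)$ and
$\|\bar h\|_V$ are tempered.

Condition (D3) gives $1/V\le\II_{C_r}+e^{\xi_t-r}Q_t(1/V)$. We iterate this
inequality. The remainder after $n$ steps is at most $e^{2\Xi_{0,n}-rn}V$, which
tends to zero. Thus
\[
\frac1{V(x)}\le\sum_{j\ge0}e^{\Xi_{0,j}-rj}\,Q_{0,j}(x,C_r).
\]
On $C_r$ we have $Q_j\bar h_{j+1}\ge d_re^{-\xi_j}$. Consequently
\[
d_re^{-\xi_j}Q_{0,j}(x,C_r)\le Q_{0,j+1}\bar h_{j+1}(x)
=\bar h_0(x)\,\varpi_0Q_{0,j+1}\bar h_{j+1}
\le\bar h_0(x)\,b\,e^{\Xi_{0,j+1}}\|\bar h_{j+1}\|_V .
\]
Combining the last two displays gives
\[
\|1/\bar h_0\|_V\le\frac b{d_r}\sum_{j\ge0}e^{2\Xi_{0,j+1}-rj}\|\bar h_{j+1}\|_V<\infty
\quad\text{almost surely.}
\]
So $\Theta=\|h\|_V\|1/h\|_V$ is finite. Conditions (D2) and (D3), applied to
$Q_0h_1=\lambda_0h_0$, give $\Theta_0\le e^{2\xi_0}\Theta_1$. Hence $\Theta$ is
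tempered. Since $1=\eta(h)\le\|h\|_V\,\eta(V)$,
\[
\pi_n(1/h_n)\le\|1/h_n\|_V\,\pi_n(V)\le\Theta_n\,\eta_n(V)\,\pi_n(V).
\]
By \eqref{eq:piV}, (A4) holds with $\Gamma=\Theta\,\eta(V)^2$.

\emph{Step 4: uniform mixing.} Take $\epsilon_-\le a\le\epsilon_+$, $V=1$, $U=0$,
$s_0=\nu(W_1)$ and $\xi$ a large constant. Then (A2) and (D1)--(D3) hold. The
equation $Q_0h_1=\lambda_0h_0$ gives $\sup h_0/\inf h_0\le\epsilon_+/\epsilon_-$. As
$\eta_0(h_0)=1$, we have $1/h_0\le\epsilon_+/\epsilon_-$, so $\Gamma=1$ suffices.
\end{proof}

\section{Proofs of the results from Section 7}

In these models $h$ depends only on $k$. We identify a set of latent states with the
corresponding set of pairs $(k,u)$.

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Let $\nu$ be the law of $(k,u)$ when $k$ is distributed as $\zeta_1$ and
$u\sim g(\cdot\mid k)$. Then (A2) holds, and $a$ is bounded above and away from zero
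when $k$ and $k'$ are bounded. We apply Proposition \ref{prop:drift} with $s=1$.

(a) Take $V=e^{|k|}$ and $U=(1-F)|k|$. Since $G\le1$, the function $Q_0V$ is at most
a constant times $e^{F|k|}$. The hypothesis gives the second part of (D2).

(b) Take $V=e^{\beta|k|}$ with $\beta>(\beta+c')F$, and
$U=\{\beta-(\beta+c')F\}|k|$. Up to constant factors, $Q_0V\le e^{\beta F|k|}$ and
$Q_0(1/V)\ge e^{-\xi_1-(\beta+c')F|k|}$. So (D1)--(D3) hold, with a new integrable
$\xi$.

The stable density is continuous and positive, and both of its tails have exact
order $|u|^{-1-\alpha}$, where $\alpha<2$ is the index \cite{Zol}. It is therefore at
least a constant times $(1+|u|)^{-3}$. Integrating the density of $e^{k/2}S$ over the
acceptance interval gives
\[
G_0(k)\ge\mathrm{const}\cdot\epsilon(y_0)\,\{1+|y_0|+\epsilon(y_0)\}^{-3}e^{-2|k|},
\]
as required.

(c) Rescale so that $\zeta_t$ has variance one, and put $q=\tau^{-2}$. For each
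$\delta>0$ we have $|(u-k)^2-k^2|\le\delta k^2+(1+1/\delta)u^2$. Hence, for each
$\delta>0$, there is an integrable $\xi$ with
\[
e^{-\xi-(q+\delta)k^2/2}\le G_0(k)\le e^{\xi-(q-\delta)k^2/2}.
\]
For $p<1$, the latent kernel maps $e^{pk^2/2}$ to a constant multiple of
$\exp\{F^2pk^2/(2-2p)\}$. Take $V=e^{\beta k^2/2}$ with $\beta=F\sqrt q$. Then
$\beta-q\le F^2/4<1/4$, and
\[
\frac{F^2(\beta-q)}{1-\beta+q}<\beta,\qquad\frac{F^2(\beta+q)}{1+\beta+q}<\beta .
\]
Indeed, since $\beta^2=F^2q$, both inequalities reduce to $F^2<1+q$. They persist
when $q$ is replaced by $q\mp\delta$ with $\delta$ small. This proves (D2) and (D3)
with $U$ a small positive multiple of $k^2$. Choose $\delta$ so that also
$\beta-q+\delta<1/4$. Then $\gamma_0(V)<\infty$, which completes (D1).

For later use, note that $h_0$ is at most a random multiple of $Q_0V$, and hence of
$e^{k^2/6}$.
\end{proof}

The counterexamples use the fact that all live particles can descend from one
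parent.

\begin{lemma}\label{lem:low}
For $n\ge1$ and measurable sets $I$ and $J$, the $h$-twist satisfies
\[
\cV_n\ge m^{1-m}\,\pi_n(h_n)\,\pi_{n-1}(J)\,
\frac{\inf_{x\in J}Q_{n-1}(x,I)^m}{\sup_Ih_n}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Condition on $\bx_{n-1}$, and put $p=\sigma_{n-1}Q_{n-1}1\le1$. The live particles of
$\bx_n$ are i.i.d.\ with law $\sigma_{n-1}Q_{n-1}/p$. They are independent of
$\bW(\bx_n)$, whose mean is $p$. Since $\sigma_{n-1}(J)$ is either zero or at least
$1/m$,
\[
\bE\big[\bW(\bx_n)\II\{\sigma_n(I)=1\}\mid\bx_{n-1}\big]
\ge\{\sigma_{n-1}Q_{n-1}(I)\}^m
\ge m^{1-m}\sigma_{n-1}(J)\inf_{x\in J}Q_{n-1}(x,I)^m .
\]
By \eqref{eq:hid}, $\cV_n=\pi_n(h_n)\bE_n[1/\sigma_n(h_n)]$. Now use \eqref{eq:unb} and
$Z_n\le Z_{n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In both models the data are stationary and ergodic, with finite variance.

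(a) Proposition \ref{prop:ex}(c) and Theorem \ref{thm:main} give $\Upsilon=0$.
Rescale as before, and let $I=[-1,1]$. We show that
\[
\Psi=\frac{\eta_{-1}(I)\,\inf_IQ_{-1}(\cdot,I)^m}{\sup_Ih_0}
\]
is essentially unbounded. Fix all observations except $y=y_1$, whose conditional
law has a positive density. By the construction in Proposition \ref{prop:drift},
the numerator of $\Psi$, the measure $\eta_0$ and the function $h_1/h_1(0)$ do not
depend on $y$. The measure $\vartheta(dk')=e^{-k'^2/2}\{h_1(k')/h_1(0)\}dk'$ has a
positive density and all exponential moments. Writing $G_y$ for $G_1$, we have
\[
h_0(k)\propto e^{-F^2k^2/2}\,T(k),\qquad T(k)=\int e^{Fkk'}G_y(k')\,\vartheta(dk').
\]
Fix $w>0$ and let $y>w+2$. The function $G_y$ increases on $(-\infty,y]$. For $k\in I$
and $\bar k\in[2,3]$, splitting the integral at $w$ gives
\[
T(k)\le G_y(w)\int e^{|k'|}\vartheta(dk')+e^{-Fw}T(\bar k),\qquad
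T(\bar k)\ge G_y(w+1)\,\vartheta([w+1,w+2]).
\]
Also $G_y(w)/G_y(w+1)\to0$ as $y\to\infty$. Letting $y\to\infty$ and then $w\to\infty$
shows that $\sup_Ih_0/\inf_{[2,3]}h_0\to0$. Since
$\inf_{[2,3]}h_0\le1/\eta_0([2,3])$, we get $\sup_Ih_0\to0$ as $y\to\infty$.

Thus for each $B$ there is $\delta>0$ such that $\{\Psi>B,\ \eta_{-1}(I)>\delta\}$ has
positive probability. Almost surely $z^n\omega$ lies in this event infinitely
often. Apply Lemma \ref{lem:low} with $J=I$, and recall that $\pi_n(h_n)\to1$ and
$\|\pi_n-\eta_n\|\to0$ almost surely. We obtain $\limsup_n\cV_n\ge m^{1-m}B$ for every
$B$.

(b) For $|k|\le1$, $-\log G_0(k)$ is at most a constant times $1+y_0^2$. Proposition
\ref{prop:ex}(a) gives (A2) and (A3), with $\|h\|_V<\infty$ for $V=e^{|k|}$. Let $v$ be
the variance of $\zeta_t$. Choose an integer $l\ge1$ such that
\begin{equation}\label{eq:l}
1-F^2+F^{2l-2}<F^4 .
\end{equation}
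Consider the times $n\ge l+2$ at which
\[
|y_{n-l}|,\dots,|y_n|<\epsilon/2\qquad\text{and}\qquad|y_{n+1}|>2\epsilon .
\]
By ergodicity they have positive density almost surely. Fix one of them. We apply
Lemma \ref{lem:low} with $J=[-w-1,-w+1]$ and $I=[-Fw-1,-Fw+1]$, and let $w\to\infty$.

At the times $n-l,\dots,n$, each state $k\le0$ is accepted with probability at least
that of the event $|S|<\epsilon/2$. Hence $\inf_JQ_{n-1}(\cdot,I)$ stays bounded away
from zero.

The measure $\gamma_{n-l-1}$ charges $[-1,1]$. Consider the paths that start there
and, for $j=1,\dots,l$, lie within distance one of $-wF^{l-j}$ at time $n-l-1+j$. For
large $w$ these $l$ states are negative. The sum of the squared innovations along
such a path is
\[
w^2\Big\{F^{2l-2}+(1-F^2)^2\sum_{j=2}^lF^{2(l-j)}\Big\}+O(w)
\le w^2(F^{2l-2}+1-F^2)+O(w).
\]
Therefore
\begin{equation}\label{eq:tail}
\pi_{n-1}(J)\ge\exp\{-(1-F^2+F^{2l-2}+o(1))\,w^2/(2v)\}.
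\end{equation}

On the other hand, $G_{n+1}(k')\le2\exp(-\epsilon^2e^{-k'}/2)$. For $k\le0$ and
$\delta>0$,
\[
(k'-Fk)^2\ge(F^2-\delta)k^2+k'^2-\delta^{-1}\min(k',0)^2 .
\]
The doubly exponential decay of $G_{n+1}$ as $k'\to-\infty$ absorbs the last term. As
$h_n$ is at most a multiple of $Q_nV$, it follows that $h_n(k)$ is at most a
multiple of $\exp\{-(F^2-\delta)k^2/(2v)\}$ on $k\le0$, for each $\delta>0$. Thus
\begin{equation}\label{eq:hsmall}
\sup_Ih_n\le\exp\{-(F^4+o(1))\,w^2/(2v)\}.
\end{equation}
By \eqref{eq:l}--\eqref{eq:hsmall}, the lower bound in Lemma \ref{lem:low} tends to
infinity. Hence $\cV_n=\infty$.

The same argument applies conditionally on $\bx_0$, with $\sigma_0$ in place of
$\gamma_0$. It shows that $\bE[\widehat Z_n/\sigma_n(h_n)\mid\bx_0]=\infty$. By
\eqref{eq:two}, every member of $\mathbb M_N$ that satisfies statement 2 of Theorem
\ref{thm:main} has $\Upsilon=\infty$. Every other member has $\Upsilon\ge\cK>0$.
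\end{proof}

\end{document}
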